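# INFORMATION THRESHOLDS FOR NONLINEAR REGRESSION QUANTILES WHEN THE REGRESSORS DEPEND ON LONG MEMORY ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee (2000) linearized randomly weighted empirical processes and nonlinear regression quantiles under long range dependence, with regressors independent of the errors. We determine how far independence can be relaxed when dependence is measured by mutual information. The errors are a function of a Gaussian sequence with correlations $k^{-\theta}L(k)$ and a spectral density obeying the usual bound. They have a positive continuous density, Hermite rank $m<1/\theta$, and next nonzero Hermite index $m'$. The regression function has a bounded Lipschitz gradient, and the design is nondegenerate. Uniform linearity holds for all designs carrying at most $K_n$ nats about the Gaussian sequence if and only if $K_n=o(n^{1-m\theta/2}L^{m/2}(n))$. The Hermite representation of quantiles that converge at the usual rate breaks down earlier, at the exponent $\min(1-m/m',\,1-m\theta)$. Two-sample designs show that both thresholds are exact. The main tool is a two-sided bound for randomly weighted empiricals: in the worst case, $K$ nats in bounded weights reduce the effective sample size from $n$ to $n/K$.

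## 1. INTRODUCTION

The large sample theory of robust estimators under long memory rests on the reduction principle of Dehling and Taqqu (1989). It says that the empirical process of a function of a long range dependent Gaussian sequence behaves like the first term of its Hermite expansion. Koul and Mukherjee (1993, 1994) allowed nonrandom weights and treated the regression quantiles of Koenker and Bassett (1978). Mukherjee (2000) passed to random weights and nonlinear regression. That paper gives three results in succession: uniform linearity of the quantile score, a Bahadur representation of the estimator, and a Hermite representation.

All three assume that the regressors are independent of the errors. So does later work on random designs, such as Koul, Baillie, and Surgailis (2004). The assumption fails when a regressor is selected after looking at the data, or when an experiment is adjusted while it runs. With independent errors, martingale arguments handle weights that depend on the past (Koul and Ossiander, 1994). With long memory, the past predicts the future and the weighted sums are no longer martingales.

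We ask how much the regressors may know about the errors, and we measure this by mutual information, following Russo and Zou (2020) and Xu and Raginsky (2017). Their inequalities bound the effect of $K$ nats on a sub-Gaussian statistic by $K^{1/2}$ times its scale. Under long memory the correct factor is smaller. Given a standard bound on the spectral density, Theorem A.1 shows that an average with bounded weights is at worst as large as an unweighted average of $n/K$ consecutive terms. This holds for every remainder of the Hermite expansion, and the bound is attained.

The results of Mukherjee (2000) therefore tolerate different amounts of dependence. Take Gaussian errors satisfying the spectral bound, with correlations asymptotic to a multiple of $k^{-\theta}$, and a smooth nondegenerate regression function. Uniform linearity survives exactly when $K_n=o(n^{1-\theta/2})$. The Hermite representation has critical exponent $\min(1/2,1-\theta)$. For $\theta<1/2$ its threshold is $n^{1/2}$, whatever the value of $\theta$.

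We know of no earlier bounds of this kind. A critical exponent governed by gaps in the Hermite expansion also occurs in Clausel, Roueff, and Taqqu (2015), where it concerns the scales of a wavelet scalogram.

The proofs do not use the usual chaining with second moments. We build the Gaussian vector as a continuous martingale along the reverse water-filling decomposition of rate distortion theory (Berger, 1971), and apply the entropy inequality to each Hermite term. Related martingale arguments for entropy appear in Lehec (2013). The part of the spectrum below a fixed level is handled by an inequality of Chen, Dafnis, and Paouris (2015).

Sections 2 and 3 give the model and assumptions. Section 4 proves the thresholds, and Section 5 gives examples. The results on randomly weighted empiricals are proved in the Appendix.

## 2. NONLINEAR REGRESSION QUANTILES

We observe $(Y_{ni},X_{ni})$, where
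$$Y_{ni}=h(\beta,X_{ni})+\epsilon_i,\qquad 1\le i\le n. \tag{2.1}$$
Here $\beta\in\mathbb R\times\tilde\Omega$, the set $\tilde\Omega\subset\mathbb R^d$ is open, and $h(u,x)=u_0+\tilde h(u_1,\dots,u_d,x)$. Write $h_{ni}(u)=h(u,X_{ni})$, and let $\dot h_{ni}$ be its gradient.

As in Jurečková and Procházka (1994), an $\alpha$th nonlinear regression quantile $\hat\beta_n(\alpha)$ minimizes $\sum_i\rho_\alpha(Y_{ni}-h_{ni}(u))$, where $\rho_\alpha(y)=y(\alpha-1\{y\le0\})$. Put
$$T(u,\alpha)=\sum_{i=1}^n\dot h_{ni}(u)\,[1\{Y_{ni}\le h_{ni}(u)\}-\alpha],\qquad \Sigma_n=\frac1n\sum_{i=1}^n\dot h_{ni}(\beta)\dot h_{ni}(\beta)'.$$
We assume the following.

**(H)** For some constant $M$, all the $\dot h_{ni}$ are bounded by $M$ and are $M$-Lipschitz on a fixed ball around $\beta$. The smallest eigenvalue of $\Sigma_n$ is at least $1/M$ with probability tending to one.

## 3. LONG RANGE DEPENDENCE, HERMITE RANKS, AND INFORMATION

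Let $\{\eta_i\}$ be a stationary Gaussian sequence with standard normal marginals and correlations
$$\rho(k)=k^{-\theta}L(k),\qquad k\ge1,\quad 0<\theta<1, \tag{3.1}$$
where $L$ is slowly varying and eventually positive. Fix a continuous positive function $r$ on $[1,\infty)$ with $r(t)\sim t^{-\theta}L(t)$. We keep two assumptions of Mukherjee (2000), with their labels, and add a third.

**(M.1)** $\epsilon_i=G(\eta_i)$ for a Borel function $G$.

**(M.3)** The distribution function $F$ of $\epsilon_1$ has a density $f$ that is continuous and positive on $\mathcal F=\{0<F<1\}$.

**(S)** $\rho(k)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\lambda}g(\lambda)\,d\lambda$, where $0\le g(\lambda)\le C|\lambda|^{-1}r(\pi/|\lambda|)$.

Condition (S) holds for fractional Gaussian noise and fractional ARIMA sequences. By summation by parts, it also holds whenever $\rho$ is eventually monotone. Example 3 shows that it cannot simply be omitted.

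Let $H_k$ be the Hermite polynomials, with $EH_k^2(\eta_1)=k!$. For a Borel set $A$ and $\nu\ge1$, define
$$J_k(A)=E[1_A(\eta_1)H_k(\eta_1)],\qquad R_\nu(A,z)=1_A(z)-\sum_{k=0}^{\nu-1}\frac{J_k(A)}{k!}H_k(z).$$
For $A=\{G\le x\}$ we write $J_k(x)$ and $R_\nu(x,z)$. The Hermite rank $m$ is the least $k\ge1$ for which $J_k$ is not identically zero on $\mathcal F$, and $m'$ is the next such index. Both are finite, because a nonconstant indicator is not a polynomial. We assume $m\theta<1$ throughout. Note that $R_m(x,\eta_i)=R_1(x,\eta_i)=1\{\epsilon_i\le x\}-F(x)$.

All rates are expressed through
$$a_\nu(t)=\Big\{\frac1t\Big(1+\int_1^t r(s)^\nu\,ds\Big)\Big\}^{1/2},\quad t\ge1,\qquad\qquad \delta_n=a_m(n). \tag{3.2}$$
By Karamata's theorem (Bingham, Goldie, and Teugels, 1987), $a_\nu$ is regularly varying with index $-\min(\nu\theta,1)/2$. Also $a_\nu(t)\ge t^{-1/2}$ and $r^\nu\le Ca_\nu^2$. We have $\delta_n\asymp n^{-m\theta/2}L^{m/2}(n)$, which is the rate $\tau_n/n^{1/2}$ of Mukherjee (2000).

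The mutual information $\mathcal I(U;V)$ is the Kullback–Leibler divergence of the joint law from the product of the marginals. If $\hat\jmath$ takes at most $N$ values, the chain rule gives
$$\mathcal I((U,\hat\jmath);V)\le\mathcal I(U;V)+\log N. \tag{3.3}$$
Write $\eta=(\eta_1,\dots,\eta_n)$ and $X=(X_{n1},\dots,X_{nn})$. We replace the independence assumption (M.2) of the earlier paper by the following.

**(I)** $\mathcal I(X;\eta)\le K_n$, where $\log n\le K_n\le n$.

If $G$ is one-to-one, this is the information that the design carries about the errors.

## 4. THRESHOLDS FOR NONLINEAR REGRESSION QUANTILES

Let $\mathcal A\subset(0,1)$ be compact, possibly a single point. Put $x_\alpha=F^{-1}(\alpha)$, $q(\alpha)=f(x_\alpha)$, and $\beta(\alpha)=\beta+(x_\alpha,0,\dots,0)'$. We study three statements, each understood uniformly in $\alpha\in\mathcal A$. The first is uniform linearity: for every $b>0$,
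$$\sup_{\|t\|\le b}\Big\|\frac{T(\beta(\alpha)+\delta_nt,\alpha)-T(\beta(\alpha),\alpha)}{n\delta_n}-q(\alpha)\Sigma_nt\Big\|=o_p(1). \tag{4.1}$$
The others are the Bahadur and Hermite representations
$$\hat\beta_n(\alpha)-\beta(\alpha)=-\frac{\Sigma_n^{-1}T(\beta(\alpha),\alpha)}{nq(\alpha)}+o_p(\delta_n), \tag{4.2}$$
$$\hat\beta_n(\alpha)-\beta(\alpha)=-\frac{J_m(x_\alpha)}{m!\,nq(\alpha)}\Sigma_n^{-1}\sum_{i=1}^n\dot h_{ni}(\beta)H_m(\eta_i)+o_p(\delta_n). \tag{4.3}$$
These are the conclusions of Mukherjee (2000, Theorems 4.1 and 4.2) for the normalizing matrix $D_n=(n\Sigma_n)^{1/2}$. We use two further conditions.

**(C)** $\sup_{\mathcal A}\|\hat\beta_n(\alpha)-\beta(\alpha)\|=o_p(1)$.

**(T)** $\sup_{\mathcal A}\|T(\beta(\alpha),\alpha)\|=O_p(n\delta_n)$.

Condition (T) corresponds to part of assumption (h.0) of that paper. Condition (C) is weaker than the rate $O_p(\delta_n)$ assumed there.

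**THEOREM 4.1.** *Assume* (M.1), (M.3), (S), (H), *and* (I).

(i) *If $K_n=o(n\delta_n)$, then* (4.1) *holds. If* (C) *and* (T) *also hold, so does* (4.2).

(ii) *If $a_{m'}(n/K_n)=o(\delta_n)$, and* (C) *and* (T) *hold, then* (4.3) *holds.*

(iii) *Suppose only that $K_n=o(n)$, and replace $\delta_n$ by $a_m(n/K_n)$. Then* (T) *and* (4.1) *hold. Under* (C), *so do* (4.2) *and* (4.3), *and $\hat\beta_n(\alpha)-\beta(\alpha)=O_p(a_m(n/K_n))$.*

**Proof.** Let $e_n\to0$ satisfy $K_n=o(ne_n)$, and let $b_n\to0$. Put $\xi_i(t)=h_{ni}(\beta+t)-h_{ni}(\beta)$. Since the intercept is additive,
$$\frac{T(\beta(\alpha)+t,\alpha)}n=\frac1n\sum_i\dot h_{ni}(\beta+t)R_1(x_\alpha+\xi_i(t),\eta_i)+\frac1n\sum_i\dot h_{ni}(\beta+t)\{F(x_\alpha+\xi_i(t))-\alpha\}.$$
By (H) and (M.3), the second average is $q(\alpha)\Sigma_nt+o(\|t\|)$ uniformly. Apply Theorem A.2 to each coordinate of the first. Uniformly in $\alpha\in\mathcal A$ and $\|t\|\le b_n$, this gives
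$$n^{-1}\{T(\beta(\alpha)+t,\alpha)-T(\beta(\alpha),\alpha)\}=q(\alpha)\Sigma_nt+o_p(1)(\|t\|+e_n). \tag{4.4}$$
Hence (4.1) holds at the scale $e_n$.

Under (C), choose $b_n$ so that $\hat t=\hat\beta_n(\alpha)-\beta(\alpha)$ satisfies $\sup_{\mathcal A}\|\hat t\|\le b_n$ with probability tending to one. At a minimizer, the derivative of the criterion in a unit direction $w$ is nonnegative. It differs from $w'T$ by at most $M$ times the number of zero residuals. By Theorem A.2,
$$T(\hat\beta_n(\alpha),\alpha)=O_p(K_n)=o_p(ne_n).$$
If (T) holds at the scale $e_n$, then (4.4) yields first $\hat t=O_p(e_n)$ and then (4.2) at that scale. Taking $e_n=\delta_n$ proves (i).

The leading terms of (4.2) and (4.3) differ by
$$-\frac{\Sigma_n^{-1}}{nq(\alpha)}\sum_i\dot h_{ni}(\beta)R_{m'}(x_\alpha,\eta_i), \tag{4.5}$$
which is $O_p(a_{m'}(n/K_n))$ uniformly, by Theorem A.1. The hypothesis of (ii) forces $K_n=o(n\delta_n^2)$, so (i) applies and (ii) follows.

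For (iii), take $e_n=a_m(n/K_n)$. Then $K_n=o(ne_n)$, and (T) follows from Theorem A.1 with $\nu=m$. Finally, $a_{m'}(n/K_n)=o(e_n)$ because $m\theta<1$. ∎

The next theorem shows that none of these conditions on $K_n$ can be weakened, even in the two-sample model
$$Y_{ni}=\beta_0+\beta_1X_{ni}+\epsilon_i,\qquad X_{ni}\in\{-1,1\}. \tag{4.6}$$

**THEOREM 4.2.** *Assume* (M.1), (M.3), *and* (S). *Let $\mathcal A=\{\alpha\}$ and $\log n\le K_n\le n$. In each case below there are designs in* (4.6) *that satisfy* (H), (C), *and, for large $n$,* (I), *and that have the stated properties.*

(i) *If $\liminf K_n/(n\delta_n)>0$: condition* (T) *holds and $\hat\beta_n(\alpha)-\beta(\alpha)=O_p(\delta_n)$, but* (4.1) *and* (4.2) *fail.*

(ii) *If $J_{m'}(x_\alpha)\ne0$ and $\liminf a_{m'}(n/K_n)/\delta_n>0$: statements* (T), (4.1), *and* (4.2) *hold, but* (4.3) *fails.*

(iii) *If $J_m(x_\alpha)\ne0$ and $K_n=o(n)$: the error $\hat\beta_n(\alpha)-\beta(\alpha)$ is not $o_p(a_m(n/K_n))$.*

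**Proof.** Write $x=x_\alpha$, $q=q(\alpha)$, $\delta=\delta_n$, and $\langle v,w\rangle=n^{-1}\sum_iv_iw_i$. In each case the $X_i=X_{ni}$ are conditionally independent given $\eta$, with means $\mu_i(\eta)\in[-1/2,1/2]$. For any $\psi$ with $E\psi^2(\eta_1)=O(1)$, a conditional variance calculation gives
$$n^{-1}\sum_i(X_i-\mu_i)\psi(\eta_i)=O_p(n^{-1/2})=o_p(\delta). \tag{4.7}$$
In particular $|\bar X|\le1/2+o_p(1)$, so (H) holds.

The numbers $\hat\beta_0\pm\hat\beta_1$ are sample quantiles of the two groups. Write them as $\beta_0\pm\beta_1+x+\delta\hat u_\pm$. The nondecreasing function
$$\Psi_\pm(u)=\frac1{n\delta q}\sum_i(1\pm X_i)\,[1\{\epsilon_i\le x+u\delta\}-\alpha]$$
is nonpositive for $u<\hat u_\pm$ and nonnegative for $u\ge\hat u_\pm$.

(i) Let $u_1=-2/(1-\alpha)$ and $u_2=1/\alpha$. For a constant $0<\lambda\le1/2$, take
$$\mu_i=\lambda\,1\{x+u_1\delta<\epsilon_i\le x+u_2\delta\}.$$
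A random sign with mean $\mu_i$ has divergence at most $\mu_i^2$ from a fair sign. Hence $\mathcal I(X;\eta)\le\sum_iE\mu_i^2\le C\lambda^2n\delta$, and (I) holds if $\lambda$ is small.

Theorem A.2 with constant weights shows that, for fixed $u<v$, the proportion of errors in $(x+u\delta,x+v\delta]$ is $q(v-u)\delta+o_p(\delta)$. By Theorem A.1,
$$N_n:=(n\delta q)^{-1}\sum_i[1\{\epsilon_i\le x\}-\alpha]=O_p(1).$$
Let $\chi(u)$ be the point of $[u_1,u_2]$ nearest to $u$. Since $-u_1-\alpha(u_2-u_1)=1$, (4.7) gives
$$\Psi_\pm(u)=N_n+u\pm\lambda\{1+\chi(u)\}+o_p(1). \tag{4.8}$$
By monotonicity this holds locally uniformly in $u$. The functions $u\pm\lambda\chi(u)$ have slope at least $1/2$. Therefore (T) holds, $\hat u_\pm=O_p(1)$, and
$$N_n+\hat u_\pm\pm\lambda\{1+\chi(\hat u_\pm)\}=o_p(1). \tag{4.9}$$

Here $\Sigma_n$ tends to the identity in probability. So (4.1) would give $\Psi_+(1)-\Psi_+(0)=1+o_p(1)$, contrary to (4.8). Likewise, (4.2) would give $\hat u_\pm+N_n\pm\lambda=o_p(1)$. Together with (4.9), this forces $\chi(\hat u_\pm)=o_p(1)$, and so $\hat u_\pm=o_p(1)$. Then both $N_n+\lambda$ and $N_n-\lambda$ would tend to zero, which is impossible.

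(ii) Put $\nu=m'$, $R=(R_\nu(x,\eta_i))_i$, and $H=(H_m(\eta_i))_i$. We construct a vector $\mu$ that is correlated with $R$ and almost orthogonal to $H$.

Choose $\ell_n$ with $a_\nu(\ell_n)=\delta$. By regular variation, $n/\ell_n$ exceeds a positive power of $n$, and the hypothesis gives $n/K_n=O(\ell_n)$. So there are integers $b\asymp\ell_n$ with
$$a_\nu(b)\asymp\delta,\qquad 2n/b\le K_n,\qquad \log n=o(n/b),\qquad n/b=O(n\delta^2).$$
Let $v$ be the vector of block signs of $R$ with block length $b$, as defined before Lemma A.3. Let $w$ be the vector of block signs of $H$ with block length $Db$, where the integer $D$ is chosen below.

By Lemma A.3, $P\{\langle v,R\rangle\ge c_1a_\nu(b)\}\ge c_1$ for some $c_1>0$. Since $v$ and $w$ are constant on their blocks,
$$E|\langle v,H\rangle|\le Ca_m(b),\qquad E|\langle w,R\rangle|\le Ca_\nu(Db).$$
Each block sum $Q$ of $H$ used to define $w$ is a polynomial of degree $m$ in Gaussian variables, with $\|Q\|_2\asymp Db\,a_m(Db)$. For such polynomials, Carbery and Wright (2001) proved $P(|Q|\le s\|Q\|_2)\le C_ms^{1/m}$. By Markov's inequality, at least half of the blocks have $|Q|>s\|Q\|_2$, except with probability $2C_ms^{1/m}$.

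Consequently there is a constant $\Lambda$, not depending on $D$, such that for large $n$ the event
$$\mathcal E=\Big\{\langle v,R\rangle\ge c_1a_\nu(b),\ \ |\langle v,H\rangle|\le\Lambda a_m(b),\ \ |\langle w,R\rangle|\le\Lambda a_\nu(Db),\ \ \langle w,H\rangle\ge\frac{a_m(Db)}\Lambda\Big\}$$
has probability at least $c_1/2$. On $\mathcal E$ put $y=\langle v,H\rangle/\langle w,H\rangle$. For large $n$,
$$|y|\le2\Lambda^2D^{m\theta/2},\qquad |y\langle w,R\rangle|\le2\Lambda^3D^{\{m\theta-\min(\nu\theta,1)\}/2}a_\nu(b).$$
The last exponent is negative. Fix $D$ so large that the last bound is at most $c_1a_\nu(b)/2$.

Round $y$ to the nearest multiple $\tilde y$ of $1/n$. Set $\mu=c_2(v-\tilde yw)$ on $\mathcal E$ and $\mu=0$ elsewhere, with a constant $c_2>0$ small enough that $|\mu_i|\le1/2$. The vector $\mu$ takes at most $Cn4^{n/b}$ values, and $X$ depends on $\eta$ only through $\mu$. Thus $\mathcal I(X;\eta)\le2n/b\le K_n$ for large $n$.

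By construction and (4.7), $\langle X,H\rangle=o_p(\delta)$. Also $\langle X,R\rangle$ is $O_p(\delta)$, and it exceeds a positive multiple of $\delta$ with probability at least $c_1/2-o(1)$. These bounds and $N_n=O_p(1)$ give (T).

Since $2n/b=o(n\delta)$, Theorem 4.1(i) gives (4.1). Hence $\Psi_\pm(u)=\Psi_\pm(0)+(1\pm\bar X)u+o_p(1)$, and monotonicity gives $\hat u_\pm=O_p(1)$. So (C) and (4.2) hold. But (4.5) is not $o_p(\delta)$, and (4.3) fails.

(iii) Take $\mu=v/2$, where $v$ is the vector of block signs of $(R_m(x,\eta_i))_i$ with block length $\lceil n/K_n\rceil$. Then (I) holds. Put $e_n=a_m(n/K_n)$. Theorem 4.1(iii) and the monotonicity argument just used give (C) and (4.2) at the scale $e_n$. By Lemma A.3 and (4.7), $n^{-1}T(\beta(\alpha),\alpha)$ is not $o_p(e_n)$. ∎

**Remark 4.1.** The constructions also work along subsequences. So the condition on $K_n$ in Theorem 4.1(i) is necessary and sufficient for its conclusions to hold for all admissible designs. The same is true of (ii), provided $\mathcal A$ contains a level with $J_{m'}(x_\alpha)\ne0$, and such levels exist by the definition of $m'$.

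For $K_n=n^\kappa$, the condition in (ii) holds if $\kappa<\kappa^*$ and fails if $\kappa>\kappa^*$, where
$$\kappa^*=\min\Big(1-\frac m{m'},\ 1-m\theta\Big)<1-\frac{m\theta}2 .$$
For strictly monotone $G$ we have $m=1$ and $m'=2$, so $\kappa^*=\min(1/2,1-\theta)$.

**Remark 4.2.** The representations are uniform in $\alpha$. They can therefore be integrated against any finite signed measure on $\mathcal A$, which covers the $L$-estimators of Mukherjee (2000). For $G(z)=z$ we have $J_1(x_\alpha)=-q(\alpha)$, and the leading term of (4.3) is free of $\alpha$. Thus the first order equivalence of regression quantiles under Gaussian long memory persists under the conditions of Theorem 4.1(ii). The law of the common leading term can, however, be changed by the dependence between $X$ and $\eta$.

## 5. EXAMPLES

**Example 1. Selected and sequential designs.** Suppose that $X$ is a function of variables independent of $\eta$ and of one choice among $N$ alternatives, made by any rule. By (3.3), $\mathcal I(X;\eta)\le\log N$. This covers the selection of a fixed number of regressors from a large exogenous list. It also covers an experiment revised $B_n$ times with a bounded number of options each time, for which $\log N=O(B_n)$.

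Let $G(z)=z$, let $\theta<1/2$, and let $L$ have a positive limit. Under (S), (H), (C), and (T), any $o(n^{1/2})$ revisions leave (4.3) intact. On the other hand, Theorem A.1(ii) gives weights that depend only on past errors, are revised at most $n^{1/2}$ times, and violate the reduction principle.

**Example 2. Equicontinuity of the shifts is not enough.** Lemma A.3 of Mukherjee (2000) asserts uniform linearity over a family of shifts $\xi_{ni}(t)$ under the averaged equicontinuity condition (B.2b). That condition does not limit the information carried by the maximizing $t$, and the lemma needs a further hypothesis.

Take $G(z)=z$ with (S), weights $\gamma_{ni}\equiv n^{-1/2}$, and $e_n=\delta_n^{2/3}$. Let $\xi(t)$, $0\le t\le1$, be a nonrandom polygonal path that starts at $0$. Let its vertices be all the vectors in $\{0,e_n\}^n$ with at most $ne_n$ nonzero entries. Along the path,
$$\max_i|\xi_i(t)|\le e_n\to0,\qquad n^{-1}\sum_i|\xi_i(t)|\le e_n^2=o(\delta_n).$$
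So every hypothesis of that lemma holds.

By Theorem A.2, the number of errors in $(0,e_n]$ is $\{(2\pi)^{-1/2}+o_p(1)\}ne_n$. With probability tending to one, some $t$ therefore has $\xi_i(t)=e_n1\{0<\epsilon_i\le e_n\}$ for all $i$. At that $t$,
$$\frac1{n\delta_n}\sum_i\{R_1(\xi_i(t),\eta_i)-R_1(0,\eta_i)\}\asymp\frac{e_n}{\delta_n}\to\infty,$$
whereas the lemma asserts that the supremum over $t$ is $o_p(1)$. The example concerns the abstract lemma only. Condition (H) excludes such paths.

**Example 3. The spectral condition.** Let $\theta<1/2$ and $2\theta<s<1$. We construct a sequence satisfying (3.1) for which $O(n^s)$ nats produce a bias that does not vanish.

Choose $\gamma\in(\theta,s/2)$. Let $\varsigma$ be the image, under a Brownian path, of the natural measure on a self-similar Cantor set of dimension $\gamma$. Almost surely its Fourier transform is $O(k^{-\gamma}\log^{1/2}k)$ (Kahane, 1985, Ch. 17). By Hölder continuity of the path, its support is covered by $N=O(n^s)$ disjoint intervals $I_j$ of length $1/n$. Fix such a path.

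With independent Gaussian white noises $W_1,W_2$ of control measure $\varsigma$, put
$$\eta_k^1=\int\cos(k\lambda)\,dW_1+\int\sin(k\lambda)\,dW_2 .$$
Let $\eta=(\eta^0+\eta^1)/\sqrt2$, where $\eta^0$ is an independent standard fractional Gaussian noise with correlation exponent $\theta$. Then (3.1) holds.

Define $\zeta_k$ like $\eta_k^1$, but with $\lambda$ replaced on each $I_j$ by a fixed point of $I_j$. The vector $\zeta$ is a linear function of $2N$ Gaussian variables, and $E\zeta_k\eta^1_k\ge\cos1>1/2$ for $k\le n$. Let $\zeta'$ be an independent copy, and put $c_k=\operatorname{sign}(\zeta_k+\zeta_k')$. Then $\mathcal I(c;\eta)\le\mathcal I(\zeta+\zeta';\zeta)\le N\log2$. The correlation between $\zeta_k+\zeta'_k$ and $\eta_k$ is at least $1/4$, so
$$E\Big[n^{-1}\sum_kc_k\big(1\{\eta_k\le0\}-\tfrac12\big)\Big]\le-\pi^{-1}\arcsin(1/4).$$
Thus Theorem A.1(i) is false without (S).

## APPENDIX: RANDOMLY WEIGHTED EMPIRICALS WITH DEPENDENT WEIGHTS

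Conditions (3.1), (M.1), and (S) are in force. Constants $c,C>0$ never depend on $n$, $K$, $p$, or the joint law of $(W,\eta)$.

**LEMMA A.1.** *Let $\mathcal I(W;\Xi)\le K$ with $K\ge1$, and let $\lambda>0$. Let $Y(w)$ and $Q(w)\ge0$ be measurable functions of $(w,\Xi)$ such that $E\exp\{\pm\lambda Y(w)-\lambda^2Q(w)/2\}\le1$ for every fixed $w$. Then*
$$E|Y(W)|\le\lambda EQ(W)/2+3K/\lambda .$$

**Proof.** Put $\Phi=(\lambda|Y|-\lambda^2Q/2)_+$. Under the product of the marginal laws, $e^\Phi$ has mean at most 3. The Donsker–Varadhan variational inequality bounds the mean of $\Phi$ under the joint law by $K+\log3\le3K$. ∎

**LEMMA A.2.** *Fix $\nu\ge1$.*

(i) *Let $\mathcal I(W;\eta)\le K$ with $1\le K\le n$, and put $\ell=n/K$. Let $c_i\in[-1,1]$ and Borel sets $A_i$ depend measurably on $W$. If each $A_i$ has standard normal measure at most $p$, where $p\ell\ge1$, then*
$$E\Big|\frac1n\sum_ic_iR_\nu(A_i,\eta_i)\Big|\le C\{p^{1-\theta/3}a_\nu(\ell)+(p/\ell)^{1/2}\}.$$
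*In particular, the left side is at most $Ca_\nu(\ell)$ when $p=1$, and at most $Cp(p\ell)^{-\theta/3}$ when $\nu=1$.*

(ii) *For a fixed Borel set $A$, $\ \|\sum_{i\le n}R_\nu(A,\eta_i)\|_4\le Cna_\nu(n)$.*

**Proof.** *Step 1: the spectrum.* Put $\sigma^2(u)=(2\pi)^{-1}\int(g-u)_+$, which decreases from 1 to 0. Let $s=3/\theta$, and fix $u_0>0$ such that $\sigma_0=\sigma(u_0)$ satisfies $s\sigma_0^2\le1/4$. We claim that some $U\ge u_0$ satisfies
$$\sigma(U)^{2\nu}+\ell^{-1}\int_0^U\sigma(u)^{2\nu-2}\,du\le Ca_\nu(\ell)^2. \tag{A.1}$$

Let $v(t)=\sup\{g(\lambda):\pi/t\le|\lambda|\le\pi\}$. By (S) and regular variation,
$$v(t)\le Ctr(t),\qquad \sigma^2(v(t))\le\int_{|\lambda|<\pi/t}g\le Cr(t).$$
Choose $N\ge0$ with $2^{N-1}<\ell\le2^N$. Splitting the integral at the points $v(2^j)$ gives
$$\int_0^{v(2^N)}\sigma^{2\nu-2}\le v(1)+C\sum_{j<N}2^jr(2^j)^\nu\le C\ell a_\nu(\ell)^2.$$
So $U=\max\{u_0,v(2^N)\}$ satisfies (A.1).

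*Step 2: a martingale ending at $\eta$.* Let $\Gamma(\varphi)$ be the $n\times n$ Toeplitz matrix with entries $(2\pi)^{-1}\int e^{i(j-k)\lambda}\varphi(\lambda)\,d\lambda$. If $0\le\varphi\le b$, its eigenvalues lie in $[0,b]$. Let $Z(U)$ be centered Gaussian with covariance $\Gamma((g-U)_+)$, and let $B$ be an independent $n$-dimensional Brownian motion. Define
$$Z(u)=Z(U)+\int_0^{U-u}\Gamma(1\{g>U-t\})^{1/2}\,dB(t),\qquad0\le u\le U .$$
Then $Z(u)$ has covariance $\Gamma((g-u)_+)$. We may take $\eta=Z(0)$ and generate $W$ from its conditional law given $\eta$. With $\Xi=(Z(U),B)$, we then have $\mathcal I(W;\Xi)=\mathcal I(W;\eta)$.

Put $P_{ki}(u)=\sigma(u)^kH_k(Z_i(u)/\sigma(u))/\sqrt{k!}$, so that $EP_{ki}(u)^2=\sigma(u)^{2k}$. As $u$ decreases, Itô's formula gives $dP_{ki}=\sqrt k\,P_{k-1,i}\,dZ_i$. For fixed $b_i\in[-1,1]$ and $u<u'$, consider the martingale increment $Y=\sum_ib_i\{P_{ki}(u)-P_{ki}(u')\}$. Its quadratic variation is at most
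$$Q=k\int_u^{u'}\sum_iP_{k-1,i}(t)^2\,dt .$$
Hence $E\exp(\lambda Y-\lambda^2Q/2)\le1$ for all real $\lambda$. The variable $Q$ does not involve the $b_i$, so its mean is the same however they are chosen. Apply Lemma A.1 and optimize over $\lambda$. For any $b_i(W)\in[-1,1]$,
$$E\Big|\frac1n\sum_ib_i(W)\{P_{ki}(u)-P_{ki}(u')\}\Big|\le\Big(\frac{6k}\ell\int_u^{u'}\sigma^{2k-2}\Big)^{1/2}. \tag{A.2}$$

*Step 3: the polynomial terms.* Put $d_{ki}=J_k(A_i)/\sqrt{k!}$. Hypercontractivity gives $\|P\|_s\le(s-1)^{k/2}\|P\|_2$ for Gaussian polynomials $P$ of degree $k$ (Janson, 1997, Ch. 5). Together with Hölder's inequality, this yields
$$|d_{ki}|\le p^{1-\theta/3}s^{k/2}.$$
Let $\pi_i$ be the mass that the normal law with mean $Z_i(u_0)$ and variance $1-\sigma_0^2$ gives to $A_i$. Since $\sigma_0<1$, Mehler's formula gives $\pi_i=\sum_{k\ge0}d_{ki}P_{ki}(u_0)$ pointwise. Therefore
$$R_\nu(A_i,\eta_i)=\{1_{A_i}(\eta_i)-\pi_i\}+\sum_{k\ge\nu}d_{ki}P_{ki}(u_0)-\sum_{1\le k<\nu}d_{ki}\{P_{ki}(0)-P_{ki}(u_0)\}. \tag{A.3}$$

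By (A.2), the last sum contributes at most $Cp^{1-\theta/3}\ell^{-1/2}$ to the expectation in (i). For $k\ge\nu$, write $P_{ki}(u_0)=P_{ki}(U)+\{P_{ki}(u_0)-P_{ki}(U)\}$. Since $\sigma\le\sigma_0$ on $[u_0,U]$, (A.1) and (A.2) give
$$\begin{aligned}E\Big|\frac1n\sum_ic_id_{ki}P_{ki}(u_0)\Big|&\le p^{1-\theta/3}s^{k/2}\Big\{\sigma(U)^k+\Big(\frac{6k}\ell\int_{u_0}^U\sigma^{2k-2}\Big)^{1/2}\Big\}\\&\le C\sqrt k\,2^{-k}p^{1-\theta/3}a_\nu(\ell).\end{aligned} \tag{A.4}$$
These bounds are summable in $k$. Since $a_1(\ell)\le C\ell^{-\theta/3}$, the case $\nu=1$, $c_i=1$ also shows that
$$E\,n^{-1}\sum_i\pi_i\le p+Cp(p\ell)^{-\theta/3}\le Cp. \tag{A.5}$$

*Step 4: the indicator term.* We use Theorem 1(i) of Chen, Dafnis, and Paouris (2015). It states that if the covariance matrix of a centered Gaussian vector $\omega$ is at most $\gamma$ times its diagonal, then for nonnegative measurable $\phi_i$,
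$$E\prod_i\phi_i(\omega_i)\le\prod_i\{E\phi_i(\omega_i)^\gamma\}^{1/\gamma}.$$

The vector $\omega=\eta-Z(u_0)$ is independent of $Z(u_0)$ and has covariance $\Gamma(\min(g,u_0))$. So the inequality applies with the constant $\gamma=u_0/(1-\sigma_0^2)$. For fixed $w$, let $Y=\sum_ic_i\{1_{A_i}(\eta_i)-\pi_i\}$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$E[e^{\lambda Y}\mid Z(u_0)]\le\exp\Big(\gamma\lambda^2\sum_i\pi_i\Big),\qquad|\lambda|\le1/\gamma. \tag{A.6}$$
Apply Lemma A.1 with $Q=2\gamma\sum_i\pi_i$ and $\lambda=\gamma^{-1}(p\ell)^{-1/2}$. By (A.5), $E|Y(W)|/n\le C(p/\ell)^{1/2}$. This proves (i).

*Step 5: fourth moments.* Take $K=p=1$, $c_i=1$, and $A_i=A$ in (A.3). By (A.6) with $\lambda=\pm1/(\gamma\sqrt n)$, we have $\|Y\|_4\le C\sqrt n$. By the Itô isometry, (A.2) and (A.4) hold in $L^2$ when the coefficients are nonrandom. Passing to $L^4$ multiplies the $k$th bound by at most $3^{k/2}$. Since $\sum_k\sqrt k\,(\sqrt3/2)^k<\infty$, (ii) follows. ∎

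Let $y\in\mathbb R^n$ and $1\le b\le n$. Divide the first $b\lfloor n/b\rfloor$ indices into consecutive blocks of length $b$. The vector of *block signs* of $y$ equals, on each block, the sign of the sum of $y$ over that block, with $\operatorname{sign}0=1$. It is zero at the remaining indices, and it takes at most $2^{n/b}$ values.

**LEMMA A.3.** *Suppose $J_\nu(x)\ne0$. Let $v$ be the vector of block signs of $R=(R_\nu(x,\eta_i))_i$ with block length $b$. Then*
$$\|\langle v,R\rangle\|_2\le Ca_\nu(b),\qquad P\{\langle v,R\rangle\ge ca_\nu(b)\}\ge c .$$

**Proof.** Let $S_j$ be the sum of $R$ over block $j$. Then
$$ES_1^2=\sum_{k\ge\nu}\frac{J_k(x)^2}{k!}\sum_{i,i'\le b}\rho(i-i')^k,$$
and every inner sum is nonnegative.

Infinitely many $J_k(x)$ are nonzero, and $\sum_{j\ne0}|\rho(j)|^k\le1/2$ for large $k$. So $ES_1^2\ge cb$ for all $b$. If $\int_1^\infty r^\nu=\infty$, the term $k=\nu$ is at least $cb^2a_\nu(b)^2$ for large $b$, because $\rho$ is eventually positive. In either case $\|S_1\|_2\ge cba_\nu(b)$ for all $b$.

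By Hölder's inequality and Lemma A.2(ii),
$$E|S_1|\ge\|S_1\|_2^3/\|S_1\|_4^2\ge cba_\nu(b).$$
The blocks cover at least half of the sample. Thus $\langle v,R\rangle=n^{-1}\sum_j|S_j|$ has mean at least $ca_\nu(b)$ and $L^2$ norm at most $Ca_\nu(b)$. The Paley–Zygmund inequality completes the proof. ∎

For $W=(c_i,\xi_i)_{i\le n}$ with $|c_i|\le1$, define
$$S_{n,\nu}(x)=\frac1n\sum_{i=1}^nc_iR_\nu(x+\xi_i,\eta_i).$$
Up to normalization, $S_{n,m'}$ is the remainder process $\mathcal S_n$ of Mukherjee (2000), with $\gamma_{ni}=n^{-1/2}c_i$.

**THEOREM A.1.** *Let $\nu\ge1$ and $1\le K\le n$.*

(i) *If $\mathcal I(W;\eta)\le K$, then $\sup_xE|S_{n,\nu}(x)|\le Ca_\nu(n/K)$. If also $F$ is continuous and $K\ge\log n$, then*
$$E\sup_{x\in\mathbb R}|S_{n,\nu}(x)|\le Ca_\nu(n/K).$$

(ii) *If $J_\nu(x)\ne0$, there is a $W$ with all $\xi_i=0$ and $\mathcal I(W;\eta)\le K$ such that*
$$P\{S_{n,\nu}(x)\ge ca_\nu(n/K)\}\ge c .$$
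*If moreover $\nu\theta<1$, $K\ge3$, and $n/K$ is large enough, each $c_i$ can be taken to be a function of $\eta_1,\dots,\eta_{i-1}$.*

**Proof.** (i) The first bound is Lemma A.2(i) with $p=1$. For the second we may assume $K\le n/2$, since the expected supremum is always bounded by a constant.

Choose $-\infty=x_0<x_1<\dots<x_n=\infty$, depending on $W$, with $\sum_iF(x_j+\xi_i)=j$. The numbers $p_{ij}=F(x_{j+1}+\xi_i)-F(x_j+\xi_i)$ satisfy $\sum_ip_{ij}=1$. For $x\in[x_j,x_{j+1}]$, the Cauchy–Schwarz inequality gives
$$|J_k(x+\xi_i)-J_k(x_j+\xi_i)|\le(k!\,p_{ij})^{1/2}.$$
So between $x_j$ and $x$, the polynomial part of $S_{n,\nu}$ changes by at most
$$\Delta=\frac1n\sum_{k<\nu}\Big(\sum_i\frac{H_k(\eta_i)^2}{k!}\Big)^{1/2},\qquad\text{where}\quad E\Delta\le\nu n^{-1/2}\le\nu a_\nu(n/K).$$

Let $\bar S$ be $S_{n,\nu}$ with every $c_i$ replaced by 1. Monotonicity of the indicators gives
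$$\sup_x|S_{n,\nu}(x)|\le\max_j|S_{n,\nu}(x_j)|+2\max_j|\bar S(x_j)|+2\Delta.$$
Both processes vanish at $x_0$ and $x_n$. For each maximum, adjoin the maximizing index to $W$. By (3.3) the information is then at most $2K$, and Lemma A.2(i) applies.

(ii) Use Lemma A.3 with $b=\lceil n/K\rceil$.

For the last assertion, let $\tilde S_j$ be the conditional expectation of $S_j$ given the $\eta_i$ in block $j-1$. Use the weight $\operatorname{sign}\tilde S_j$ on each block $j\ge2$, and zero elsewhere. Only finitely many correlations are negative, and $\nu\theta<1$. So for large $b$,
$$ES_1S_2\ge cb^2r(b)^\nu-C\ge c'b^2a_\nu(b)^2.$$
Hence $\|\tilde S_2\|_2\ge ES_1S_2/\|S_1\|_2\ge cba_\nu(b)$, while $\|\tilde S_2\|_4\le\|S_2\|_4$. As in Lemma A.3,
$$E[S_2\operatorname{sign}\tilde S_2]=E|\tilde S_2|\ge cba_\nu(b).$$
Thus $S_{n,\nu}(x)$ has mean at least $ca_\nu(b)$ and $L^2$ norm at most $Ca_\nu(b)$. The Paley–Zygmund inequality, which holds for any variable with positive mean, gives the claim. ∎

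**THEOREM A.2.** *Assume* (M.3). *Let $e_n\to0$ and $b_n\to0$, and let $\mathcal I(W;\eta)\le K_n$ with $\log n\le K_n=o(ne_n)$. For $t$ in the ball $\|t\|\le b_n$ of a fixed Euclidean space, let $c_i(t)$ and $\xi_i(t)$ be functions of $W$ that are $M$-Lipschitz in $t$, with $|c_i|\le M$ and $\xi_i(0)=0$. Put*
$$V(x,t)=n^{-1}\sum_ic_i(t)R_1(x+\xi_i(t),\eta_i).$$
*Then, with suprema over $x$ in a compact subset of $\mathcal F$ and $\|t\|\le b_n$,*
$$\sup\frac{|V(x,t)-V(x,0)|}{\|t\|+e_n}=o_p(1),\qquad\sup\#\{i:\epsilon_i=x+\xi_i(t)\}=O_p(K_n).$$

**Proof.** For large $n$, all arguments of $F$ below lie in a compact interval on which $f$ is bounded. Take a product of $1/n$-nets for $x$ and for $t$, the second containing $0$, with $n^{O(1)}$ points in all. Adjoining a maximizing net point to $W$ leaves the information below $CK_n$, by (3.3). So Lemma A.2(i) bounds expected maxima over the net, with $\ell\asymp n/K_n$.

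Let $N^*$ be the maximum over the net of $\#\{i:|\epsilon_i-x-\xi_i(t)|\le(M+1)/n\}$. Lemma A.2(i) with $\nu=1$ and $p=CK_n/n$ gives $EN^*\le CK_n$. This proves the second assertion. Moving $(x,t)$ to the nearest net point changes $V$ by at most $C(N^*+1)/n=o_p(e_n)$. It therefore suffices to prove the first assertion on the net.

Write $V(x,t)-V(x,0)$ as
$$\frac1n\sum_i\{c_i(t)-c_i(0)\}R_1(x,\eta_i)+\frac1n\sum_ic_i(t)\{R_1(x+\xi_i(t),\eta_i)-R_1(x,\eta_i)\}.$$
After division by $\|t\|$, the first average has bounded weights. Its expected maximum is $O(a_1(n/K_n))=o(1)$.

In the second average, each difference in braces equals $\pm R_1(A_i,\eta_i)$ for a set $A_i$ of normal measure at most $C\|t\|$. Over net points with $\|t\|\le2^je_n$, the expected maximum is thus at most
$$C2^je_n\,(2^jne_n/K_n)^{-\theta/3}.$$
Divide by $2^{j-1}e_n$ and sum over $j\ge0$. The result is $O((ne_n/K_n)^{-\theta/3})=o(1)$. ∎
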